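# Dimension Loss in Generative Learning via Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the output of the two-stage Schrödinger Bridge sampler of Wang et al. (2021) retains from its first stage. We freeze the Brownian noise of stage 2, resample only stage 1, and estimate the dimension of the resulting output law. For a target of dimension $D$ on the line, this dimension is exactly $\max(2D-1,0)$. In every ambient dimension, we prove a strict loss whenever $D$ is not an integer, of at least half the distance from $D$ to the integers. A density on a smooth manifold loses nothing. The codimension of a target inside a manifold at most doubles, and it doubles exactly when it is at most $5/12$. If $D<1/2$, stage 2 is locally constant on an open set of full measure. Product targets show that the lower bound and the threshold $1/2$ are sharp, and that the loss estimate is sharp up to a factor of two.

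## 1. Introduction

Generative models based on stochastic differential equations (SDEs) have two sources of randomness: the initial particle and the noise injected along its path (Song et al., 2021). The two are often treated differently in practice. For example, the noise is held fixed in order to compare trained models (Georgiev et al., 2023).

The sampler of Wang et al. (2021) assigns these sources to two Schrödinger Bridges. Stage 1 samples a Gaussian smoothing of the target, and stage 2 removes the smoothing using fresh Brownian noise. The authors examine the roles of the two stages experimentally. They also interpolate between images by moving the input of stage 2 along a noisy segment.

Their consistency theorem concerns the output law averaged over both sources, so it does not say how the output depends on either one. One dependence is easy to describe. If the stage 1 sample is frozen, the output follows a posterior distribution with the same null sets as the target. We ask about the other one:

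*If the noise of stage 2 is frozen, how much of the target can stage 1 still reach?*

At each time before the terminal time, stage 2 is a diffeomorphism of its input. We show that its limit can nevertheless lose dimension. Our contributions are the following.

- **Dimension loss.** For a target of dimension $D$ inside a $k$-dimensional manifold, the frozen-noise output has dimension between $\max(2D-k,0)$ and $D-\frac12\operatorname{dist}(D,\mathbb Z)$. So only integer dimensions can be preserved. The lower bound is an equality on curves and whenever $k-D\le 5/12$. No self-similarity or log-concavity is assumed.
- **Collapse.** If $D<1/2$, stage 2 takes only countably many values outside a null set of inputs, even when the target has no atoms. On the line it is injective as soon as $D>1/2$.
- **Sharpness.** We compute the dimension for product targets. They attain the lower bound for every $D$ and $k$, and they attain the loss $\operatorname{dist}(D,\mathbb Z)$ for every $D$.

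All results concern the population-level sampler, with the exact score in continuous time.

## 2. Background

Let $p=p_{\rm data}$ be a compactly supported probability measure on $\mathbb R^d$, and let $q_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I)$. Stage 1 produces $y\sim q_\sigma$. Stage 2 solves

$$
dx_t=\sigma^2\nabla\log q_{\sqrt{1-t}\,\sigma}(x_t)\,dt+\sigma\,dw_t,\qquad x_0=y, \tag{1}
$$

where $w$ is a Brownian motion independent of $y$. After rescaling space, we take $\sigma=1$ and write $q=q_1$.

Equation (1) is a time change of stochastic localization (Montanari, 2023). For $u\ge0$ and $\theta\in\mathbb R^d$, define the probability measure

$$
p_{u,\theta}(d\xi)\propto \exp\big(\theta\cdot\xi-e^u|\xi|^2/2\big)\,p(d\xi).
$$

Let $a(u,\theta)$ be its mean, and put

$$
A(u,\theta)=e^u\operatorname{Cov}(p_{u,\theta})=e^u\nabla_\theta a(u,\theta).
$$

Set $1-t=e^{-u}$ and $\theta_u=e^ux_t$. Since $\nabla\log q_{e^{-u/2}}(x)=e^u(a(u,e^ux)-x)$, equation (1) becomes

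$$
d\theta_u=e^ua(u,\theta_u)\,du+e^{u/2}\,d\beta_u,\qquad \theta_0=y. \tag{2}
$$

Here $\beta$ is a standard Brownian motion, and $\beta$ and $w$ determine each other. On bounded time intervals, the drift is bounded and has bounded derivatives in $\theta$. Hence, for each noise path, $y\mapsto\theta_u(y)$ is a diffeomorphism.

Write $p_u,a_u,A_u$ for the above quantities at $\theta=\theta_u$, and let $\mathcal F_u=\sigma(y,\beta_s:s\le u)$. We use the following standard facts.

**Theorem 1** (Eldan, 2013; El Alaoui & Montanari, 2022; see also Alberts et al., 2025, Section 2). *The limit $X=\lim_{u\to\infty}e^{-u}\theta_u$ exists almost surely and has law $p$. The process $(\theta_u-e^uX)_{u\ge0}$ is independent of $X$ and has the law of $(B_{e^u})_{u\ge0}$, where $B$ is a standard Brownian motion. The law of $X$ given $\mathcal F_u$ is $p_u$. With $F_u=dp_u/dp$,*

$$
dF_u(\xi)=F_u(\xi)\,e^{u/2}(\xi-a_u)\cdot d\beta_u,\qquad 
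dA_u=(A_u-A_u^2)\,du+T_u\,d\beta_u, \tag{3}
$$

*where $T_u=e^{3u/2}\int(\xi-a_u)^{\otimes3}\,p_u(d\xi)$.*

The lower and upper local dimensions of a measure $\nu$ at $x$, written $\underline{\dim}(\nu,x)$ and $\overline{\dim}(\nu,x)$, are the lower and upper limits of $\log\nu(B(x,\delta))/\log\delta$ as $\delta\downarrow0$. We say that $\nu$ *has dimension $D$* if both equal $D$ at $\nu$-almost every point. We write $s_+=\max(s,0)$ and $\{D\}=D-\lfloor D\rfloor$.

## 3. Stage 2 with Frozen Noise

Define the terminal map and the frozen-noise output law by

$$
\Psi_w(y)=\lim_{t\uparrow1}x_t(y),\qquad \nu_w=(\Psi_w)_\#q .
$$

For almost every $w$, the limit exists for Lebesgue-almost every $y$. The measure $\nu_w$ is the law of $X$ given $w$, and $\mathbb E\,\nu_w=p$.

### 3.1 Entropy of the output

We start with an identity that explains the factor two in our results. Let $h$ denote differential entropy.

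**Theorem 2.** *For every compactly supported $p$ and every $t<1$,*

$$
h(x_0)-h(x_t\mid w)=2\,\big(h(x_0)-h(x_t)\big).
$$

*If $p$ has a density with finite entropy, then $\nu_w\ll p$ almost surely.*

Thus the conditional law loses entropy twice as fast as the marginal law. For a density with finite entropy, the total loss is finite. For singular targets it is infinite, and we measure its effect by dimension.

### 3.2 Dimension of the output

We use two assumptions.

**Assumption 1.** The measure $p$ has compact support and has dimension $D$.

**Assumption 2.** There are an integer $1\le k\le d$, a constant $\Lambda$, and orthogonal projections $\Pi_x$ of rank $k$ such that

$$
|(I-\Pi_x)(\xi-x)|\le\Lambda|\xi-x|^2\qquad\text{for all }x,\xi\in\operatorname{supp}p .
$$

Assumption 1 covers finitely supported measures, densities on compact manifolds, and all self-similar measures (Feng & Hu, 2009). Assumption 2 always holds with $k=d$, so it is no restriction. It holds with a smaller $k$ if the support lies in an embedded $k$-dimensional $C^2$ submanifold.

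Put

$$
\kappa(D)=\min\big(\{D\}/2,\ 1-\{D\}\big)\ \ge\ \tfrac12\operatorname{dist}(D,\mathbb Z).
$$

**Theorem 3.** *Under Assumptions 1 and 2, for almost every $w$ and $\nu_w$-almost every $x$,*

$$
(2D-k)_+\le\underline{\dim}(\nu_w,x)\le\overline{\dim}(\nu_w,x)\le\min\big((2D-1)_+,\ D-\kappa(D)\big).
$$

*If $k=1$ or $D\ge k-5/12$, then $\nu_w$ almost surely has dimension $(2D-k)_+$.*

Taking $D=k$ shows that a density on a manifold keeps its dimension. If $D$ is not an integer, the dimension drops strictly, and $\nu_w$ is singular with respect to $p$. When $k-D\le5/12$, the codimension $k-D$ is exactly doubled.

### 3.3 Collapse of the terminal map

Below dimension $1/2$, a stronger statement holds.

**Theorem 4.** *Under Assumption 1, the following hold for almost every $w$.*

1. *If $D<1/2$, then $\Psi_w$ is defined and locally constant on an open subset of $\mathbb R^d$ whose complement is Lebesgue-null. In particular, $\nu_w$ is purely atomic.*
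2. *If $d=1$ and $D>1/2$, then $\Psi_w$ is strictly increasing on its domain.*

On the line, therefore, the output and the noise together determine the stage 1 sample when $D>1/2$. When $D<1/2$, they determine only an interval containing it.

## 4. Related Work

**Shared noise.** Driving several localization processes with one Brownian motion is the parallel coupling of Klartag & Lehec (2025) and the joint stochastic localization of Alberts et al. (2025). Klartag and Lehec bound the Jacobian of (2) through the eigenvalues of the covariance process, in order to prove thin-shell estimates for log-concave measures. Alberts et al. use the coupling to construct distances between measures. Chandramoorthy & de Clercq (2025) study finite-time Lyapunov vectors of generative models and their relation to the data manifold. We use the same linearization, but our object is the terminal law conditional on the noise. To our knowledge, its dimension has not been studied, and Theorems 3 and 4 are new.

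**Dimension and denoising.** The relation between entropy and mean posterior variance is the I-MMSE formula of Guo et al. (2005). Theorem 2 is a short consequence of that formula and Liouville's formula. Baxendale (1989) relates entropy to volume contraction for stationary stochastic flows. Wu & Verdú (2011) connect the small-noise denoising error with information dimension, and Kamkari et al. (2024) use related quantities to estimate local dimension. Lemma 1(b) below is a pathwise version of this connection.

**Random dynamical systems.** For stationary random diffeomorphisms, negative Lyapunov exponents lead to atomic sample measures (Le Jan, 1987). Under nondegeneracy conditions, the exponents determine the dimension of the sample measures (Ledrappier & Young, 1988). These results do not cover (2), because a general target has no stationary scaling structure. We borrow two ideas from that theory: the local stability argument, and the covering argument of Ruelle (1978). The main new step is Lemma 2, which bounds the expansion of all subspaces in terms of $D$ and $k$ alone. It rests on a cancellation between the rotation of a transported subspace and the drift in (3).

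## 5. Examples

### 5.1 Self-similar targets

Theorems 3 and 4 give the following values for the natural measures on four standard sets. None depends on $\sigma$.

| Target | $D$ | Dimension of $\nu_w$ |
|---|---|---|
| Cantor set with two pieces of ratio $1/5$ | $\log2/\log5\approx0.431$ | $0$, purely atomic |
| Middle-thirds Cantor set | $\log2/\log3\approx0.631$ | $2D-1\approx0.262$ |
| Sierpiński triangle | $\log3/\log2\approx1.585$ | $2D-2\approx1.170$ |
| Sierpiński carpet | $\log8/\log3\approx1.893$ | $2D-2\approx1.786$ |

The triangle is covered because $3^{12}>2^{19}$, which gives $D>2-5/12$.

### 5.2 Product targets

Every $\alpha\in[0,1]$ is the dimension of a compactly supported measure on the line: a point mass, a Cantor measure, or a uniform law.

**Theorem 5.** *Let $p=p^{(1)}\otimes\cdots\otimes p^{(k)}$ on $\mathbb R^k\times\{0\}\subset\mathbb R^d$, where $p^{(i)}$ is compactly supported and has dimension $\alpha_i$. Then $D=\sum_i\alpha_i$, and $\nu_w$ almost surely has dimension $\sum_i(2\alpha_i-1)_+$. If all $\alpha_i<1/2$, then $\nu_w$ is purely atomic.*

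Two choices show how sharp our results are.

- The choice $\alpha_i=D/k$ attains the lower bound in Theorem 3. It gives collapse for every $D<k/2$.
- The choice $(1,\dots,1,\{D\},0,\dots,0)$ loses exactly $\operatorname{dist}(D,\mathbb Z)$. It attains the upper bound when $D\le1$ or $\{D\}\ge2/3$, and it gives no atoms when $D>1/2$.

The two choices give different dimensions when $1/2<D<k-1/2$. So $5/12$ cannot be replaced by any number larger than $1/2$.

### 5.3 Interpolation with stage 2

Since $q>0$, Theorems 3 and 4 remain valid for any absolutely continuous input independent of $w$. This includes the Gaussian inputs that Wang et al. compare with stage 1.

Now take two images $x,x'$ and the inputs $y_\lambda=(1-\lambda)x+\lambda x'+\sigma z$. Share the Gaussian vector $z$ and the noise $w$ across all $\lambda\in[0,1]$. If $D<1/2$, Theorem 4 and Fubini's theorem show that, almost surely, $\lambda\mapsto\Psi_w(y_\lambda)$ is locally constant on an open set of full measure. All changes in the interpolated image then occur on a null set of parameters.

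## 6. Conclusion

With its noise frozen, stage 2 preserves the dimension of a density on a manifold and reduces every non-integer dimension. Below dimension $1/2$, it turns the continuous output of stage 1 into a discrete law.

Three finer questions remain open: the optimal constant between $1/2$ and $1$ in the loss estimate, the largest codimension between $5/12$ and $1/2$ that forces exact doubling, and a criterion for atoms at $D=1/2$.

## A. Proofs

Constants $C$ depend only on $d$ and $\Lambda$. Almost sure statements refer to the pair $(y,w)$. By Fubini's theorem, for almost every $w$ they hold for almost every $y$. Lemmas 1 and 2 are given in A.5 and do not use Theorems 3–5.

The noise cancels in the difference $\Delta_u=\theta_u(y')-\theta_u(y)$, so

$$
\frac{d\Delta_u}{du}=\Big(\int_0^1A\big(u,\theta_u(y)+\lambda\Delta_u\big)\,d\lambda\Big)\Delta_u . \tag{4}
$$

Liouville's formula gives

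$$
\det\nabla_y\theta_u=\exp\int_0^u\operatorname{tr}A_s\,ds. \tag{5}
$$

Put $\zeta_u(\xi)=e^{u/2}(\xi-e^{-u}\theta_u)$. By Theorem 1, $\zeta_u(X)$ is standard Gaussian, and $p_u$ is a conditional law of $X$. Jensen's inequality therefore gives

$$
\sup_{u\ge0}\ \mathbb E\Big(\int|\zeta_u|^m\,dp_u\Big)^n<\infty\qquad\text{for all }m,n\ge1. \tag{6}
$$

The tensors $A_u$ and $T_u$ are central moments of $\zeta_u$ under $p_u$. So all their moments are bounded uniformly in $u$.

### A.1 Proof of Theorem 2

Let $Z_u=\int e^{-|\zeta_u|^2/2}\,dp$, so that $\log F_u=-|\zeta_u|^2/2-\log Z_u$. Define

$$
H_u=\int\log F_u\,dp_u=-\tfrac12\int|\zeta_u|^2\,dp_u-\log Z_u. \tag{7}
$$

Apply Itô's formula to $F_u\log F_u$ using (3), and integrate against $p$. This gives

$$
dH_u=\tfrac12\operatorname{tr}A_u\,du-\tfrac12\operatorname{Cov}_{p_u}\big(\zeta_u,|\zeta_u|^2\big)\cdot d\beta_u. \tag{8}
$$

The stochastic integral is a martingale by (6).

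Since $Z_u=(2\pi e^{-u})^{d/2}q_{e^{-u/2}}(x_t)$, equation (7) gives $\mathbb EH_u=h(x_t)+ud/2-\frac d2\log(2\pi e)$. Hence

$$
\mathbb E\int_0^u\operatorname{tr}A_s\,ds=2\big(h(x_t)-h(x_0)\big)+ud .
$$

Given $w$, the map $y\mapsto x_t=e^{-u}\theta_u(y)$ is a diffeomorphism. By (5) and the change of variables formula,

$$
h(x_t\mid w)=h(x_0)+\mathbb E\int_0^u\operatorname{tr}A_s\,ds-ud=2h(x_t)-h(x_0).
$$

If $h(p)$ is finite, the mutual information satisfies $I(x_t;w)=h(x_0)-h(x_t)\le h(q)-h(p)$. Lower semicontinuity gives $I(X;w)<\infty$, so $\nu_w\ll p$ almost surely. ∎

### A.2 Proof of Theorem 3

Let $U=\min((2D-1)_+,D-\kappa(D))$. If $D\ge k-5/12$, replace $U$ by $\min(U,2D-k)$. In both cases $U\ge0$. It suffices to prove the lower bound $2D-k$ and the upper bound $U$.

**Step 1: good initial points.** Fix $\varepsilon>0$ such that $\gamma:=4(d+1)\varepsilon\le1/4$. Put $u_j=(1+\varepsilon)^j$ and $\ell_j=u_{j+1}-u_j=\varepsilon u_j$. We use the matrices $\hat A_u$, the propagators $L_j$ and the singular values $s_{j,i}$ defined before Lemma 2.

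For fixed $w$, let $G_n$ be the set of $y$ with $|y|\le n$ such that $X=\Psi_w(y)$ exists and lies in $\operatorname{supp}p$, and such that the following hold.

- For all $u\ge u_n$, the estimates (11)–(13) of Lemma 1 hold, and $\int_0^u\operatorname{tr}A_s\,ds\ge(D-\varepsilon)u$.
- For all $j\ge n$, the estimate (14) of Lemma 2 holds, and

$$
\int_{u_j}^{u_{j+1}}\operatorname{tr}A_u\,du\le(d+1)\ell_j,\qquad \sum_{i=1}^k(2\log s_{j,i}-\ell_j)_+\le(U+\varepsilon)\ell_j. \tag{9}
$$

Recall that $D\le d$. By Lemmas 1 and 2, for almost every $w$ the sets $G_n$ increase to a set of full $q$-measure. Fix such a $w$ and a large $n$.

**Step 2: the lower bound.** Take $y_0\in G_n$, put $x=\Psi_w(y_0)$, and for $u\ge u_n$ let

$$
E=\{y\in G_n:\ |\Psi_w(y)-x|\le e^{-u/2}\}.
$$

By (11), $\theta_u(E)$ lies in the ball of radius $2\sqrt u\,e^{u/2}$ about $e^ux$.

This image is also thin in the directions normal to the range of $\Pi_x$. For $y\in E$ and $u_n\le s\le u$, Assumption 2 and (12) give

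$$
\big|(I-\Pi_x)\big(a(s,\theta_s(y))-x\big)\big|\le\Lambda\int|\xi-x|^2\,dp_{s,\theta_s(y)}\le Cse^{-s}.
$$

Subtract (2) for $y$ and for $y_0$, and integrate from $u_n$ to $u$. Since $\theta_{u_n}(G_n)$ is bounded,

$$
|(I-\Pi_x)(\theta_u(y)-\theta_u(y_0))|\le C_nu^2,
$$

where $C_n$ denotes a finite constant independent of $u$ and $y$. Thus $\theta_u(E)$ has volume at most $C_nu^{2d}e^{ku/2}$.

The map $\theta_u$ is injective, and by (5) its Jacobian is at least $e^{(D-\varepsilon)u}$ on $E$. Since the density $q$ is bounded,

$$
q(E)\le C_nu^{2d}\,(e^{-u/2})^{2D-k-2\varepsilon}.
$$

So $\nu^n=(\Psi_w)_\#(q\mathbf 1_{G_n})$ has lower local dimension at least $2D-k-2\varepsilon$ at $\nu^n$-almost every point.

We have $\nu^n\le\nu_w$. By the Lebesgue–Besicovitch differentiation theorem, $\nu^n(B(x,\delta))/\nu_w(B(x,\delta))$ has a positive limit at $\nu^n$-almost every $x$. The same dimension bound therefore holds for $\nu_w$ at these points. Let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence.

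**Step 3: linearization on a block.** Put $\rho_j=e^{(1/2-\gamma)u_j}$ and $M_j=(d+1)\ell_j$. Then $4M_j=\gamma u_j\le u_j/4$. We claim that if $y\in G_n$, $j\ge n$ and $|\Delta_{u_j}|\le\rho_j$, then

$$
|\Delta_{u_{j+1}}-L_j\Delta_{u_j}|\le\rho_j, \tag{10}
$$

where $L_j$ is computed along the trajectory of $y$.

For large $n$ we have $2\rho_je^{M_j}=2e^{u_j/2-3M_j}\le e^{u_j/2}$. As long as $|\Delta_u|\le2\rho_je^{M_j}$ on the block, (4), (13) and (14) give

$$
\frac{d\Delta_u}{du}=(\hat A_u+\mathcal E_u)\Delta_u,\qquad \|\mathcal E_u\|\le Cu_j^{3/2}e^{-3M_j}.
$$

Put $\eta_j=Cu_j^{5/2}e^{-3M_j}$, which bounds the integral of $\|\mathcal E_u\|$. By (9) and Grönwall's inequality, $|\Delta_u|\le\rho_je^{M_j+\eta_j}<2\rho_je^{M_j}$ when $n$ is large. By continuity, this bound holds on the whole block.

The propagator of $\hat A$ between any two times in the block has norm at most $e^{M_j}$. Duhamel's formula now bounds the left side of (10) by

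$$
e^{M_j}\,\eta_j\cdot2\rho_je^{M_j}=Cu_j^{5/2}e^{-M_j}\rho_j .
$$

This is at most $\rho_j$ for large $n$, which proves (10).

**Step 4: the upper bound.** We construct partitions of $G_n$, indexed by $j\ge n$, whose pieces $E$ satisfy $\operatorname{diam}\theta_{u_j}(E)\le\rho_j$. A finite one exists for $j=n$.

Given a nonempty piece $E$ at step $j$, choose $y\in E$. By (10), $\theta_{u_{j+1}}(E)$ lies in a box with half-sides $2\rho_js_{j,1},\dots,2\rho_js_{j,k}$, and $2\rho_j$ in the other $d-k$ directions. Cut this box into sets of diameter at most $\rho_{j+1}=\rho_je^{(1/2-\gamma)\ell_j}$, and split $E$ accordingly. By (9), the number of new pieces is at most

$$
C\prod_{i=1}^k\max\big(1,\ s_{j,i}e^{-(1/2-\gamma)\ell_j}\big)\le C\exp\big((U+\varepsilon+2d\gamma)\ell_j/2\big).
$$

Since $j=o(u_j)$, the partition at step $j$ has at most $\exp((U+\varepsilon+2d\gamma+o(1))u_j/2)$ pieces. By (11), the image of each piece under $\Psi_w$ has diameter at most $3\sqrt{u_j}\,e^{-u_j/2}$. As $u_{j+1}/u_j=1+\varepsilon$, the compact set $K_n=\overline{\Psi_w(G_n)}$ has upper box dimension at most

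$$
b=(1+\varepsilon)(U+\varepsilon+2d\gamma).
$$

Let $b'>b$. Cover $K_n$ by at most $2^{i(b+o(1))}$ sets of diameter less than $2^{-i}$. This shows that the points $x\in K_n$ with $\nu_w(B(x,2^{-i}))\le2^{-ib'}$ have total mass at most $2^{-i(b'-b-o(1))}$. By Borel–Cantelli, $\overline{\dim}(\nu_w,x)\le b'$ at $\nu_w$-almost every $x\in K_n$.

Finally, $\nu_w(K_n)\to1$. Let $b'\downarrow b$, $n\to\infty$, and $\varepsilon\to0$ along a sequence. ∎

If $D$ is not an integer, then $b<D$ for small $\varepsilon$. The sets $K_n$ are then $p$-null, which gives the singularity stated after Theorem 3.

### A.3 Proof of Theorem 4

Suppose $D<\alpha<1/2$, and let $(y,w)$ satisfy Lemma 1. Choose $v\ge0$ so large that (13) and $\int_0^u\operatorname{tr}A_s\,ds\le\alpha u$ hold for all $u\ge v$, and that

$$
\int_v^\infty Cu^{3/2}e^{(\alpha-1/2)u}\,du\le1,
$$

where $C$ is the constant in (13).

For all $y'$ in a neighborhood of $y$, we have $|\Delta_v|\le1/3$. As long as $|\Delta_u|\le e^{\alpha u}$, equations (4) and (13) give

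$$
|\Delta_u|\le\tfrac13\exp\Big(\int_v^u\operatorname{tr}A_s\,ds+1\Big)\le\tfrac e3\,e^{\alpha u}.
$$

Since $e<3$, the bound persists for all $u\ge v$. Hence $e^{-u}\Delta_u\to0$, and $\Psi_w(y')=\Psi_w(y)$.

The union of these neighborhoods is open and contains almost every $y$. It has countably many connected components, so $\Psi_w$ takes countably many values on it. This proves part 1.

If $d=1$, each map $y\mapsto\theta_u(y)$ is increasing. If $y<y'$ had the same terminal value, so would every point of $[y,y']$, and $\nu_w$ would have an atom. For $D>1/2$ this contradicts the lower bound in Theorem 3. ∎

### A.4 Proof of Theorem 5

For a product target, (1) splits into independent scalar equations. Hence $\nu_w$ is the product of the scalar frozen-noise laws. By Theorem 3 with $d=k=1$, these have dimensions $(2\alpha_i-1)_+$. Dimensions add under products, as one sees by using cubes in place of balls. The last assertion follows from Theorem 4 in each coordinate. ∎

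### A.5 Additional Lemmas

**Lemma 1.** *Under Assumption 1, the following hold almost surely.*

*(a) For all sufficiently large $u$, and all $\theta$ with $|\theta-\theta_u|\le e^{u/2}$,*

$$
|\theta_u-e^uX|\le\sqrt u\,e^{u/2}, \tag{11}
$$

$$
\int|\xi-X|^4\,dp_{u,\theta}\le Cu^2e^{-2u}, \tag{12}
$$

$$
\|A(u,\theta)-A_u\|\le Cu^{3/2}e^{-u/2}|\theta-\theta_u|. \tag{13}
$$

*(b) As $u\to\infty$, $\ \frac1u\int_0^u\operatorname{tr}A_s\,ds\to D$.*

**Proof.** (a) Put $b_u=e^{-u/2}|\theta_u-e^uX|$. The law of the iterated logarithm gives $b_u=O(\sqrt{\log u})$, and (11) follows.

Let $x=e^{-u}\theta$, so that $|x-X|\le(b_u+1)e^{-u/2}$. Since $X\sim p$, Assumption 1 gives, for large $u$,

$$
\int e^{-e^u|\xi-x|^2/2}\,dp\ \ge\ e^{-(b_u+2)^2/2}\,p\big(B(X,e^{-u/2})\big)\ \ge\ e^{-(d+1)u}.
$$

Therefore

$$
p_{u,\theta}\big(e^{u/2}|\xi-x|>\lambda\big)\le\min\big(1,\ e^{(d+1)u-\lambda^2/2}\big).
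$$

Integrating this tail gives (12). The derivative $\nabla_\theta A(u,\theta)$ is $e^u$ times the third central moment tensor of $p_{u,\theta}$. By (12), its norm is at most $Cu^{3/2}e^{-u/2}$ throughout the ball. This gives (13).

(b) Let $N_u$ be the stochastic integral in (8). By (6) and the Burkholder–Davis–Gundy inequality, $\mathbb EN_u^4\le Cu^2$. Borel–Cantelli gives $N_u=o(u)$ along the integers. In the same way, (6) gives $\int|\zeta_u|^2dp_u=o(u)$ along the integers. By (7) and (8), for integer $u$,

$$
\int_0^u\operatorname{tr}A_s\,ds=-2\log Z_u+o(u).
$$

For large $u$,

$$
e^{-(b_u+1)^2/2}\,p\big(B(X,e^{-u/2})\big)\le Z_u\le p\big(B(X,2ue^{-u/2})\big)+e^{-u^2/2}.
$$

Assumption 1 now gives $-2\log Z_u=Du+o(u)$. Since $\operatorname{tr}A_s\ge0$, the limit extends from integer to real $u$. ∎

For the second lemma, fix $0<\varepsilon\le1/2$ and define $u_j$, $\ell_j$ and $U$ as in A.2. Fix a dense sequence in $\operatorname{supp}p$. For each of its terms $z$, fix an orthonormal basis of the range of $\Pi_z$.

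Let $z_j$ be the first term satisfying

$$
|z_j-e^{-u_j}\theta_{u_j}|\le\operatorname{dist}\big(e^{-u_j}\theta_{u_j},\operatorname{supp}p\big)+e^{-u_j/2}.
$$

Then $\Pi_j=\Pi_{z_j}$ and its basis are $\mathcal F_{u_j}$-measurable. On the block $[u_j,u_{j+1}]$, put $\hat A_u=\Pi_jA_u\Pi_j$. Let $L_j$ be the propagator of $dv/du=\hat A_uv$ over this block.

The map $L_j$ is the identity on $\ker\Pi_j$ and preserves the range of $\Pi_j$. Denote its singular values on that range by $s_{j,1}\ge\dots\ge s_{j,k}$. They are at least $1$, because $\hat A_u\succeq0$.

**Lemma 2.** *Under Assumptions 1 and 2, almost surely, for all large $j$,*

$$
\|A_u-\hat A_u\|\le Cu_j^{3/2}e^{-u_j/4}\qquad(u_j\le u\le u_{j+1}). \tag{14}
$$

*Moreover, almost surely,*

$$
\limsup_{j\to\infty}\ \frac1{\ell_j}\sum_{i=1}^k(2\log s_{j,i}-\ell_j)_+\le U. \tag{15}
$$

**Proof.** By (11), $|z_j-X|\le3\sqrt{u_j}\,e^{-u_j/2}$. On the block, (12) gives $\|A_u\|\le Cu_j$. Together with Assumption 2, it also gives

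$$
\|A_u^{1/2}(I-\Pi_j)\|^2\le e^u\Lambda^2\int|\xi-z_j|^4\,dp_u\le Cu_j^2e^{u-2u_j}\le Cu_j^2e^{-u_j/2}.
$$

Since $A_u-\hat A_u=A_u(I-\Pi_j)+(I-\Pi_j)A_u\Pi_j$, this proves (14).

*Transported subspaces.* Fix a set $J\subset\{1,\dots,k\}$ of size $m\ge1$. Starting at time $u_j$, transport the basis vectors indexed by $J$ along $dv/du=\hat A_uv$. Let $P_u$ be the orthogonal projection onto their span, and let $Q_u=\Pi_j-P_u$. Both are adapted, and

$$
\frac{dP}{du}=QAP+PAQ .
$$

Define the block averages

$$
S_j=\frac1{\ell_j}\int_{u_j}^{u_{j+1}}\operatorname{tr}(PA)\,du,\qquad R_j=\frac1{\ell_j}\int_{u_j}^{u_{j+1}}\operatorname{tr}(QA)\,du .
$$

At the end of the block, the transported vectors span a parallelepiped of $m$-dimensional volume $e^{\ell_jS_j}$. By (14) and Lemma 1(b), $S_j+R_j\to D$.

*The cancellation.* Consider

$$
Y_u=\operatorname{tr}\big((3P_u+Q_u)A_u\big).
$$

Write $\|\cdot\|_F$ for the Frobenius norm. Since $3P+Q=2P+\Pi_j$, equation (3) shows that the drift of $Y$ is

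$$
4\|QAP\|_F^2+3\operatorname{tr}\big(P(A-A^2)\big)+\operatorname{tr}\big(Q(A-A^2)\big).
$$

We also have

$$
\operatorname{tr}(PA^2)\ge\|PAP\|_F^2+\|QAP\|_F^2,\qquad \operatorname{tr}(QA^2)\ge\|QAQ\|_F^2+\|QAP\|_F^2 .
$$

The terms in $\|QAP\|_F^2$ cancel. So the drift is at most

$$
3\big(\operatorname{tr}(PA)-\|PAP\|_F^2\big)+\operatorname{tr}(QA)-\|QAQ\|_F^2. \tag{16}
$$

By (6), the values of $Y$ at the two ends of the block have bounded second moments. Its martingale increment over the block has second moment at most $C\ell_j$. Since $\sum_j\ell_j^{-1}<\infty$, all three are $o(\ell_j)$ almost surely. Hence the block average of the drift tends to zero.

Now average (16) over the block. Use $\|PAP\|_F^2\ge(\operatorname{tr}PA)^2/m$, the analogous bound for $Q$, and Jensen's inequality. Every limit point $(S,R)$ of $(S_j,R_j)$ then satisfies $S,R\ge0$, $S+R=D$, and

$$
0\le3\Big(S-\frac{S^2}m\Big)+\Big(R-\frac{R^2}{k-m}\Big)\le3(m-S)+\Big(R-\frac{R^2}{k-m}\Big). \tag{17}
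$$

When $m=k$, we have $R=0$ and the brackets containing $R$ are omitted.

*Consequences of (17).* First, $0\le3(m-S)+R=3m+D-4S$. Together with $S\le D$, this gives

$$
2S-m\le\min\Big(2D-m,\ \frac{D+m}2\Big).
$$

The first term is at most $2D-1$. If $m\le D$, the second term is at most $D-\{D\}/2$. If $m>D$, the first term is at most $D-(1-\{D\})$. Hence

$$
2S-m\le\min\big((2D-1)_+,\ D-\kappa(D)\big).
$$

Next suppose $c:=k-D\le5/12$. We claim that $2S-m\le2D-k$. This is an equality when $m=k$. For $m<k$, it is equivalent to $R\ge(k-m)/2$. If that fails, then $g:=k-m-R>1/2$, and

$$
m-S=c-g,\qquad R-\frac{R^2}{k-m}=\frac{Rg}{k-m}\le\frac g2 .
$$

Then (17) gives $0\le3c-5g/2<0$, a contradiction. Thus $2S-m\le U$ in every case.

*Singular values.* The product $s_{j,1}\cdots s_{j,m}$ is the operator norm of the $m$-th exterior power of $L_j$ on the range of $\Pi_j$. Bound it by the Frobenius norm in the basis indexed by the sets $J$. This gives

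$$
s_{j,1}\cdots s_{j,m}\le\binom km^{1/2}\max_{|J|=m}e^{\ell_jS_j(J)}.
$$

There are finitely many sets $J$, so

$$
\limsup_{j\to\infty}\ \ell_j^{-1}\sum_{i\le m}(2\log s_{j,i}-\ell_j)\le U\qquad(1\le m\le k).
$$

The sum in (15) is the maximum of these partial sums over $0\le m\le k$. Since $U\ge0$, (15) follows. ∎
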